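# The Complexity Metric of Rank-one Generalized Matrix Completion and the Cost of Restarted Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Yalcin, Lavaei and Sojoudi measure the difficulty of a rank-1 generalized matrix completion instance by the inverse $\mathbb D$ of its distance to the instances with non-unique solutions. The metric is meant to predict the success of randomly initialized local search, but its known guarantee for general instances covers only values near its minimum. We study what it predicts beyond that range, where there can be exponentially many spurious local minima. Let $n$ be the dimension and $K\approx4\mathbb D/n$. We prove that gradient descent, restarted from small Gaussian points, solves every instance in $(nK)^{O(1)}2^{4\sqrt{K\log_2(4nK^2)}}$ steps. The constant $4$ in front of the square root is optimal when $\log n\ll K\le n^{o(1)}$, and the worst-case cost is polynomial in $n$ if and only if $\mathbb D=O(n\log n)$. These results follow from nearly matching upper and lower bounds on the success probability of a single run as a function of the initialization scale.

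## 1 Introduction

Low-rank matrix recovery problems are commonly solved by factorizing the unknown matrix and applying a local search method to the factors. A basic model for this approach is the rank-1 *generalized matrix completion* problem
$$\min_{u\in\mathbb R^n}\ g(u):=\sum_{i,j\in[n]}C_{ij}(u_iu_j-u_i^*u_j^*)^2,\tag{1.1}$$
where $C$ is a symmetric non-negative weight matrix and $u^*$ is the ground truth. After rescaling, we may assume that $\|C\|_1=\|u^*\|_1=1$ in the entry-wise $\ell_1$-norm.

Problem (1.1) can have spurious local minima. The standard conditions that exclude them, such as the Restricted Isometry Property (RIP), apply to special classes of instances. Zhang, Yalcin, Lavaei and Sojoudi proposed a measure of difficulty that applies to all instances.

**Definition 1.1** ([1]). Let $\mathcal D$ be the set of normalized pairs $(C,u^*)$ for which (1.1) has a global solution other than $\pm u^*$. For $\alpha\in[0,1]$, the **complexity metric** is
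$$\mathbb D_\alpha(C,u^*):=\Big[\inf_{(\tilde C,\tilde u^*)\in\mathcal D}\alpha\|C-\tilde C\|_1+(1-\alpha)\|u^*-\tilde u^*\|_1\Big]^{-1}.$$

We use $\alpha^\diamond=n/(n+2)$, one of the two choices singled out in [1], and rescale the metric as
$$\mathbb K(C,u^*):=\frac{4}{n+2}\,\mathbb D_{\alpha^\diamond}(C,u^*).$$
It is shown in [1] that the minimum of $\mathbb K$ is $n/(n-1)$, and that instances sufficiently close to this minimum have no spurious local minima. A guarantee of this kind cannot extend far, because an instance with $\mathbb K\le4$ can have $2^{n/2}$ spurious local minima (Example 2.1). However, the number of spurious solutions does not tell us how often an algorithm reaches them. This leads to the following question:

> *If only the complexity metric of an instance is known, how many gradient steps does randomly initialized local search need to find the ground truth?*

We study this question for unregularized gradient descent,
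$$u^0=\sigma\xi,\quad \xi\sim\mathcal N(0,I_n),\qquad u^{t+1}=u^t-\frac\eta4\nabla g(u^t),\tag{1.2}$$
with $0<\sigma\le n^{-1/2}$ and $0<\eta\le1/3$. The bound on $\sigma$ says that $\mathbb E\|u^0\|_2^2\le1$, and every normalized ground truth has $\|u^*\|_2\le1$. Our results for instances with $\mathbb K\le K$ are as follows.

1. Every instance has a *profile* $m_1\ge m_2\ge\dots\ge1$, whose terms greater than one sum to at most $K$. A run with $\log(1/\sigma)\ge(4nK^2)^{8r+80}$ succeeds with probability at least $(1-o(1))2^{1-m_r}$ (Theorem 3.1). No RIP, incoherence or sampling assumption is needed.
2. Conversely, for $K=n^{o(1)}$, essentially every such profile occurs. There is an instance on which, for every $r$, a run with $\log(1/\sigma)\le n^{(8-o(1))r}$ succeeds with probability at most $(1+o(1))2^{1-m_r}$ (Theorem 3.2).
3. When $\log n\ll K\le n^{o(1)}$, the best restart schedule has worst-case cost
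$$2^{(4+o(1))\sqrt{K\log_2n}}.$$
The cost is polynomial in $n$ exactly when $K=O(\log n)$. It is $2^{\Theta(\sqrt{n\log n})}$ when $K$ is a large fixed power of $n$ (Corollary 4.1).

The mechanism is the following. Near the origin, (1.2) is a power iteration for a matrix that is non-negative up to sign changes. Each peak of its Perron vector initially chooses its own sign. Two peaks separated by a valley of relative height $n^{-4r}$ need time about $n^{8r}$ to agree. Every factor $n^{-4}$ in the height requires a new separator around the peak, and the metric forces each separator to carry about $1/K$ of the mass of $u^*$. Hence, an instance can have many shallow valleys or a few deep ones. A smaller initialization removes the first obstacle, and restarts remove the second.

### 1.1 Related works

The absence of spurious local minima is known under the RIP condition [2], for regularized matrix completion with random sampling [3], and under more recent conditions that go beyond RIP [4]. For general weights, spurious local minima were constructed in [5], and exponentially many in [1,6]. Noiseless rank-1 completion itself is easy to solve by propagating entries along the observation graph [7]. As in [1,6], our subject is the behavior of local search.

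A small initialization is known to make the early iterations behave like a spectral method [8]. For matrix completion, Kim and Chung [9] proved convergence in rank one, and Ma and Fattahi [10] in general rank. These results give much better running times than ours, but they assume independent uniform sampling and incoherence.

For arbitrary connected non-bipartite graphs, Ma, Olshevsky, Saligrama and Szepesvári [11] proved that gradient descent converges when the ground truth and the initial point are positive; see also [12] for the $\ell_1$-loss. Our Lemma 3.4 is a robust version of this fact, with constants that depend only on $n$ and $K$. If $u^*$ has full support and unknown signs, a random point has a correct sign pattern with probability $2^{1-n}$, so this fact alone leads to exponentially many restarts. To our knowledge, no subexponential bound for (1.2) was known for all instances with a polynomially bounded metric.

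Bounding running times by the distance to ill-posedness goes back to Renegar [13], and a statistical counterpart is studied in [14]. Our proofs also use several ideas from other areas. Relating slow modes to the depths of valleys, by fixing a function at one point in each well, is standard in the theory of metastability [15,16]. Deleting a few nodes to lower a spectral radius is also a key step in [17]. We count sign changes by arc length as in [18], and our hard instances are discrete analogues of multiple-well tunneling [19].

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\circ$ for the entry-wise product, and $\log$ for the natural logarithm. Inequalities between vectors are entry-wise. Changing the signs of coordinates preserves the metric and the law of $\xi$, and commutes with gradient descent. We therefore assume that $z:=u^*\ge0$ and set $Z:=\operatorname{diag}(z)$. For $S,T\subset[n]$, let $z(S):=\sum_{i\in S}z_i$ and $C(S,T):=\sum_{i\in S,j\in T}C_{ij}$. A self-loop counts as an odd cycle.

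Throughout, $n\ge5$ and $K\ge2$ are integers, $\mathcal I(n,K)$ is the set of instances with $\mathbb K\le K$, and
$$Q:=4nK^2,\qquad\theta:=1/Q.$$
In particular, $Q\ge16n\ge80$. A run **succeeds** if one of its iterates is within distance $1/(2n)$ of $\{z,-z\}$.

### 1.3 Organization

Section 2 gives basic properties of the metric and of the iteration. Section 3 bounds the success probability of one run from both sides, and Section 4 derives the cost with restarts. We conclude in Section 5. The longer proofs are in the appendices.

## 2 Basic properties of the metric and the iteration

We first express the metric as a cut problem. A partition $[n]=S\sqcup T\sqcup X$ is assigned the values
$$\begin{aligned}&z(X)+n\,C(S,T)&&\text{if }S\ne\emptyset\text{ and }T\neq\emptyset,&&\text{(I)}\\&z(X)+\tfrac n2\,[C(S,S)+C(T,T)]&&\text{if }S\cup T\ne\emptyset.&&\text{(II)}\end{aligned}$$

**Lemma 2.1.** *The minimum of all values of types (I) and (II) equals $1/\mathbb K(C,z)$.*

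*Proof.* By [1, Section 2.1], a normalized pair $(\tilde C,\tilde z)$ lies in the closure of $\mathcal D$ if and only if the graph of $\tilde C$ induced on the support of $\tilde z$ is disconnected or bipartite, or some node outside the support has no neighbor in it. Equivalently, there is a partition with $\tilde z_X=0$ such that either $S,T\ne\emptyset$ and $\tilde C(S,T)=0$, or $\tilde C(S,S)=\tilde C(T,T)=0$.

The $\ell_1$-distance from a normalized point to the normalized points that vanish on a given proper subset of the coordinates is twice its mass on that subset. The number $1/\mathbb K$ is the minimum of $\frac n4\|C-\tilde C\|_1+\frac12\|z-\tilde z\|_1$ over the closure, which gives (I) and (II).

The only infeasible partitions are those of type (II) with $S=[n]$ or $T=[n]$. They have value $n/2$ and do not affect the minimum, since $S=\{i\}$, $T=\emptyset$ with $C_{ii}\le1/n$ has value at most $3/2$. ∎

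**Example 2.1.** Let $n$ be even and $z_i=1/n$. Let $C$ be proportional to the matrix with diagonal entries $1$ and off-diagonal entries $1/(2n)$. This instance has at least $2^{n/2}$ spurious local minima [1, Section 3.3 and its appendix]. Its values of type (I) are at least $(|X|+|S||T|)/(3n)\ge(n-1)/(3n)$, and those of type (II) are at least $1/3$. Hence, $\mathbb K\le4$.

Next, we describe the iteration near the origin. Let $A:=ZCZ$ and $V(u):=C(u\circ u)$. Then (1.2) reads
$$u_i^{t+1}=\big(1-\eta V_i(u^t)\big)u_i^t+\eta z_i(CZu^t)_i.\tag{2.1}$$
Let $\lambda\le1$ be the largest eigenvalue of $A$, which is positive when $\mathbb K<\infty$. Let $\phi\ge0$ be a corresponding unit eigenvector. Define
$$P:=\frac{I+\eta A}{1+\eta\lambda},\qquad s_t:=\sigma(1+\eta\lambda)^t,\qquad w^t:=P^t\xi,\qquad\mathcal E(f):=f^T(\lambda I-A)f.$$
The matrix $P$ has non-negative entries and satisfies $0\prec P\preceq I$. For any $\delta\le1$, the first time $t$ with $s_t\ge\delta$ satisfies
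$$\eta t\le1+2\lambda^{-1}\log(1/\sigma).\tag{2.2}$$

**Lemma 2.2.** *If $s_t\|\xi\|\le1$, then $\|u^t\|\le s_t\|\xi\|$ and $\|u^t-s_tw^t\|\le s_t^3\|\xi\|^3/\lambda$.*

*Proof.* We have $0\le V_i(u)\le\|u\|_\infty^2$. Thus, $0\preceq I+\eta A-\eta\operatorname{diag}V(u)\preceq(1+\eta\lambda)I$ whenever $\|u\|\le1$, and the first bound follows by induction. The second follows from
$$u^t-s_tw^t=-\eta\sum_{\tau<t}(I+\eta A)^{t-1-\tau}\big[V(u^\tau)\circ u^\tau\big]$$
and $\eta\sum_{\tau<t}s_\tau^2\le s_t^2/\lambda$. ∎

## 3 Success probability of a single run

### 3.1 Guarantee for general instances

**Theorem 3.1.** *For every instance in $\mathcal I(n,K)$, there are integers $m_1\ge m_2\ge\dots\ge1$ with*
$$\sum_{r:\,m_r\ge2}m_r\le\min\{K,n\}\tag{3.1}$$
*such that the following holds. If $r\ge1$, $\eta\le Q^{-31}$ and $\log(1/\sigma)\ge Q^{8r+80}$, then with probability at least $(1-1/n)2^{1-m_r}$,*
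$$\min_\pm\|u^t\pm z\|\le\epsilon\qquad\text{for all }\epsilon\in(0,1)\text{ and all }t\ge\frac{Q^{11}}\eta\log\frac1{\sigma\epsilon}.$$

Taking $r=1$ shows that a run of length $(nK)^{O(1)}$ succeeds with probability at least $2^{-K}$, however many spurious local minima there are. More generally, (3.1) implies that $m_r\le\max\{1,K/r\}$. The additive constants in the exponents are not optimized.

The proof uses four lemmas, for which we fix an instance in $\mathcal I(n,K)$. Call a node $i$ *heavy* if $z_i\ge\theta$, and an edge $\{i,j\}$ *strong* if $C_{ij}\ge\theta^3$. Let $\mathcal H\neq\emptyset$ be the set of heavy nodes and $\mathbb G$ the graph of strong edges on $\mathcal H$. Every edge of $\mathbb G$ has $A_{ij}\ge\theta^5$.

**Lemma 3.1.** *The following statements hold:*

1. *$\mathbb G$ is connected and not bipartite, and every node of $[n]$ has a strong edge to a heavy node. In particular, $\lambda\ge\theta^5$.*
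2. *$\sum_{i,j}C_{ij}(v_iz_j+z_iv_j)^2\ge\theta^{10}\|v\|^2$ for all $v\in\mathbb R^n$.*
3. *If $f\ge0$ and $\mathcal E(f)\le\theta^{21}\|f\|_\infty^2$, then $\max_{i\in\mathcal H}f_i\ge\theta^5\|f\|_\infty$.*
4. *$\phi_i\ge e^{-Q^2}$ for all $i\in\mathcal H$, and $\phi$ has the same support as $z$.*

The proof is in Appendix A.1. We now define the profile. Order the heavy nodes by their *height* $\phi_i$, breaking ties in a fixed way. For $i\in\mathcal H$ and $r\ge0$, let $S_r(i)$ be the component of $i$ in the subgraph of $\mathbb G$ induced by $\{j\in\mathcal H:\phi_j\ge\theta^{4r}\phi_i\}$. The *peaks of depth $r$* and their number are
$$\mathcal P_r:=\{i\in\mathcal H: i\text{ is the highest node of }S_r(i)\},\qquad m_r:=|\mathcal P_r|.$$
These sets decrease with $r$ and always contain the highest node of $\mathcal H$. The next lemma is the main link between the metric and the dynamics.

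**Lemma 3.2.** *The numbers $m_r$ satisfy (3.1). Moreover, if $r\ge1$ and $f\ge0$ vanishes on $\mathcal P_r$, then*
$$\mathcal E(f)\ge\theta^{8r+18}\|f\|^2.\tag{3.2}$$

*Proof.* **Step I.** We associate a separator with each peak. Fix $r\ge1$ with $m_r\ge2$ and $i\in\mathcal P_r$. Let $S:=S_{r-1}(i)$ and
$$M_r(i):=\{j\in\mathcal H\setminus S:\ C(\{j\},S)\ge\theta z_j\}.$$
Every $j\in M_r(i)$ has $C(\{j\},S)\ge\theta^2$, so it has a strong edge to $S$. Also, $\phi_j\ge(A\phi)_j\ge\theta^4\min_{l\in S}\phi_l$. Since $j\notin S$, we obtain
$$\theta^{4r}\phi_i\le\phi_j<\theta^{4(r-1)}\phi_i,\qquad\forall j\in M_r(i).\tag{3.3}$$
In particular, $S\cup M_r(i)\subset S_r(i)$.

If $S_r(i)=\mathcal H$, then $i$ is the highest node and $S_r(i')=\mathcal H$ for all $i'$, which contradicts $m_r\ge2$. Hence, $T:=\mathcal H\setminus(S\cup M_r(i))$ is non-empty. We have $C(S,T)\le\theta$, and the non-heavy nodes have total mass at most $n\theta$. Lemma 2.1 gives $1/K\le z(M_r(i))+2n\theta$, and therefore
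$$z(M_r(i))\ge\frac1K-\frac1{2K^2}>\frac1{K+1}.\tag{3.4}$$

**Step II.** We show that all these separators are disjoint. For the same $i$ and different $r$, this follows from (3.3). Suppose that $j\in M_r(i)\cap M_{r'}(i')$, where $i'$ is higher than $i$. By (3.3), every node of $S_{r'-1}(i')$ has height greater than $\phi_j\ge\theta^{4r}\phi_i$. This connected set is adjacent to $j\in S_r(i)$, so $i'\in S_r(i)$. This contradicts $i\in\mathcal P_r$. Since $z([n])=1$, inequality (3.4) now implies (3.1).

**Step III.** We prove (3.2). Let $F_j:=f_j/\phi_j$ on the support of $z$. Expanding the squares and using $A\phi=\lambda\phi$ gives
$$\mathcal E(f)\ge\frac12\sum_{j,l:\,z_jz_l>0}A_{jl}\phi_j\phi_l(F_j-F_l)^2.$$
Fix $i\in\mathcal H$ and let $i'$ be the highest node of $S_r(i)$. Then $S_r(i')\subset S_r(i)$, so $i'\in\mathcal P_r$ and $F_{i'}=0$. Join $i$ to $i'$ by a path in $S_r(i)$. Each edge of the path has $A_{jl}\phi_j\phi_l\ge\theta^{8r+5}\phi_i^2$. Summing the increments of $F$ along the path yields
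$$f_i^2\le n^2\theta^{-8r-5}\mathcal E(f)\le\theta^{-8r-7}\mathcal E(f).$$
If $\mathcal E(f)\le\theta^{21}\|f\|_\infty^2$, Lemma 3.1(3) gives $\mathcal E(f)\ge\theta^{8r+17}\|f\|_\infty^2$. Otherwise, the same bound holds because $8r+17\ge21$. Finally, $\|f\|_\infty^2\ge\theta\|f\|^2$. ∎

By (3.2), the negative part of $w^t$ decays as long as $w^t$ is non-negative on the peaks. Thus, the initialization has to guess only $m_r$ signs.

**Lemma 3.3.** *Let $r\ge1$ and $t_0:=\lceil Q^{8r+30}/\eta\rceil$. With probability at least $(1-1/n)2^{1-m_r}$, we have $\|\xi\|\le Q$ and, after replacing $\xi$ by $-\xi$ if necessary,*
$$(CZw^t)_i\ge e^{-Q^2},\qquad\forall i\in[n],\ t\ge t_0.$$

The last lemma shows that correct signs suffice. It allows a small error because the metric gives no lower bound on the nonzero entries of $z$.

**Lemma 3.4.** *Suppose that $\eta\le Q^{-31}$ and that gradient descent starts at $z\circ x+\Delta$, where $x\in[e^{-2Q^3},1]^n$ and $\|\Delta\|\le\exp(-Q^{87})$. Then*
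$$\|u^t-z\|\le\exp\big[-\theta^{11}(\eta t-2Q^{73})\big]\qquad\text{whenever }\eta t\ge2Q^{73}.$$

These two lemmas are proved in Appendices A.2 and A.3.

*Proof of Theorem 3.1.* We work on the event of Lemma 3.3. Since the gradient is an odd function, we may assume that $\xi$ need not be replaced. Let $\delta:=e^{-Q^3}$, and let $t_1$ be the first time with $s_{t_1}\ge\delta$. Then $s_{t_1}\le2\delta$ and $s_{t_0}\le\sigma e^{\eta t_0}\le\sqrt\sigma\le\delta/2$.

For $t\le t_1$, Lemma 2.2 gives $\|u^t\|\le Qs_t$ and $\|u^t-s_tw^t\|\le4\delta^2Q^8s_t$. Hence,
$$\tfrac12e^{-Q^2}s_t\le(CZu^t)_i\le Qs_t,\qquad\forall i\in[n],\ t_0\le t\le t_1.$$
Unrolling (2.1) gives $u^{t_1}=z\circ x+\Delta$, where
$$x_i=\eta\sum_{t=t_0}^{t_1-1}\pi_i^{t+1}(CZu^t)_i,\qquad\Delta_i=\pi_i^{t_0}u_i^{t_0},\qquad\pi_i^t:=\prod_{\tau=t}^{t_1-1}\big(1-\eta V_i(u^\tau)\big).$$
We have $\pi_i^t\in[1/2,1]$, because $\eta\sum_{\tau<t_1}\|u^\tau\|^2\le4\delta^2Q^7\le1/2$. In addition,
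$$\eta\sum_{t=t_0}^{t_1-1}s_t=\frac{s_{t_1}-s_{t_0}}{\lambda}\in[\delta/2,\,2Q^5\delta].$$
It follows that $x\in[\delta^2,1]^n$ and $\|\Delta\|\le Q\sqrt\sigma\le\exp(-Q^{87})$, so Lemma 3.4 applies from time $t_1$. By (2.2), $\eta t_1+2Q^{73}\le Q^{11}\log(1/\sigma)$, which gives the stated rate. ∎

### 3.2 Hard instances with a prescribed profile

We now show that the budget (3.1), the probability $2^{1-m_r}$ and the coefficient $8$ are all asymptotically tight.

**Theorem 3.2.** *There is an absolute constant $n_0$ with the following property. Suppose that $n\ge n_0$ and that the integers $m_1\ge\dots\ge m_R\ge2$ and $k$ satisfy*
$$1+m_1+\sum_{r=1}^Rm_r\le k\le\min\{K,\,n,\,(nK)^{1/20}\}.$$
*Let $B:=n^4K^3/(32k^7)$. Then there is an instance in $\mathcal I(n,K)$ such that, for all $r\in[R]$, $\eta\le1/3$ and $\exp(-B^{2r})\le\sigma\le n^{-1/2}$, a run of unlimited length succeeds with probability at most*
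$$(1+n^{-1/4})\,2^{1-m_r}.$$

The proof is in Appendix B. The instance is built on a tree with $m_r$ vertices at height $r$, and the weights are tuned so that sibling subtrees grow at exactly the same rate. When $k=K=n^{o(1)}$, both $B$ and $Q^4$ equal $n^{4+o(1)}$, so the scales in the two theorems agree.

For a bounded metric, the two theorems determine how small the initialization must be for one run to be reliable.

**Corollary 3.1.** *Fix $K\ge5$ and let $n\to\infty$. If $\eta\le Q^{-31}$ and $\log(1/\sigma)\ge Q^{4K+88}$, a run succeeds with probability at least $1-1/n$ on every instance in $\mathcal I(n,K)$. On some instance in $\mathcal I(n,K)$, the success probability is at most $1/2+o(1)$ whenever $\log(1/\sigma)\le(n/(3K))^{4K-16}$.*

*Proof.* For $r=\lfloor K/2\rfloor+1$, inequality (3.1) forces $m_r=1$. For the second claim, apply Theorem 3.2 with $k=K$, $R=\lfloor(K-3)/2\rfloor$ and $m_1=\dots=m_R=2$. Here $2R\ge K-4$ and $B\ge(n/(3K))^4$. ∎

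## 4 Cost of restarted gradient descent

A *restart schedule* is a finite list of triples $(\sigma_j,\eta_j,t_j)$ with $\sigma_j\le n^{-1/2}$, $\eta_j\le1/3$ and $t_j\ge1$. It performs independent runs of (1.2) with these parameters and lengths, and its *cost* is $\sum_jt_j$. Let $\mathbb T(n,K)$ be the least cost of a schedule for which, on every instance in $\mathcal I(n,K)$, some run succeeds with probability at least $1/2$.

**Theorem 4.1.** *It holds that*
$$\mathbb T(n,K)\le Q^{132}\,2^{4\sqrt{\min\{K,n\}\log_2Q}}.$$
*If $n\ge n_0$ and the integer $k$ satisfies $5\le k\le\min\{K,n,(nK)^{1/20}\}$, then, with $B=n^4K^3/(32k^7)$,*
$$\mathbb T(n,K)\ge\tfrac18B^{-6}\,2^{2\sqrt{k\log_2(B/2)}}.$$
*The lower bound holds on a single instance, even if the schedule is chosen for that instance.*

*Proof.* **Upper bound.** Let $\kappa:=\min\{K,n\}$, $\beta:=8\log_2Q$ and $Y:=\sqrt{2\beta\kappa}+\beta+2$. We claim that every instance has an $r\ge1$ with $m_r+\beta r\le Y$. Otherwise, $m_r>Y-\beta r$ for all $r$, and (3.1) gives the contradiction
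$$\kappa>\sum_{r\ge1}\max\{Y-2-\beta r,0\}\ge\frac{(Y-2-\beta)^2}{2\beta}=\kappa.$$

For each integer $1\le r\le Y/\beta$, schedule $\lceil2^{Y-\beta r}\rceil$ runs with $\log(1/\sigma)=Q^{8r+80}$, $\eta=Q^{-31}$ and length $Q^{8r+123}$. At the index provided by the claim, Theorem 3.1 shows that each run succeeds with probability at least $2^{-m_r}\ge2^{\beta r-Y}$. Thus, some run succeeds with probability at least $1-1/e$. The cost is at most $(Y/\beta)2^{Y+1}Q^{123}$, and $Y/\beta\le Q/8$. This gives the upper bound.

**Lower bound.** Now let $\beta:=\lfloor2\log_2B\rfloor$ and $R:=\lfloor\sqrt{2k/\beta}\rfloor-2$. Since
$$\beta R\ge\sqrt{2\beta k}-3\beta\ge2\sqrt{k\log_2(B/2)}-6\log_2B,$$
it suffices to prove that the cost is at least $2^{\beta R}/8$. This is trivial if $R<1$. Otherwise, set $m_r:=\beta(R+1-r)$ for $r\in[R]$. Then $1+m_1+\sum_rm_r\le\beta(R+2)^2/2\le k$, so Theorem 3.2 provides an instance. By the union bound, it is enough to show that the success probability $p$ of any run $(\sigma,\eta,t)$ on this instance satisfies
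$$p\le4t\,2^{-\beta R}.\tag{4.1}$$
Let $r$ be the least positive integer with $\log(1/\sigma)\le2^{\beta r}$.

**Case I.** Suppose that $t\ge2^{\beta(r-1)}$. We have $p\le4\cdot2^{-\beta(R+1-r)}$, by Theorem 3.2 if $r\le R$ and trivially if $r>R$. This implies (4.1).

**Case II.** Suppose that $t<2^{\beta(r-1)}$. Then $r\ge2$, so $t<\log(1/\sigma)$. Since $B\ge2n$, we also have $\log(1/\sigma)>2^\beta\ge n^2$. If $\sigma2^t\|\xi\|\le1/(2n)$, Lemma 2.2 shows that all iterates have norm at most $1/(2n)$, and the run fails because $\|z\|\ge n^{-1/2}$. Markov's inequality therefore gives
$$p\le2n^2\sigma2^t\le2n^2\sigma^{0.3}\le2^{-n}\le2^{-\beta R},$$
where the last step uses $\beta R\le k\le n$. ∎

**Corollary 4.1.** *Let $K=K(n)$ and $n\to\infty$.*

1. *If $K/\log n\to\infty$ and $K=n^{o(1)}$, then $\log_2\mathbb T(n,K)=(4+o(1))\sqrt{K\log_2n}$.*
2. *$\mathbb T(n,K)$ is bounded by a polynomial in $n$ if and only if $K=O(\log n)$.*
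3. *If $K=n^c$ for a fixed integer $c\ge19$, then $\log_2\mathbb T(n,K)=\Theta(\sqrt{n\log n})$.*

*Proof.* The upper bounds are immediate from Theorem 4.1. For the lower bounds, take $k=K$ in part 1 and $k=n$ in part 3. In part 2, take $k=\min\{K,\lfloor n^{1/20}\rfloor\}$. When $k\ge5$, we have
$$\log_2\mathbb T(n,K)\ge\log_2\mathbb T(n,k)\ge2\sqrt{k\log_2n}-O(\log n).$$
The right-hand side is $O(\log n)$ only if $K=O(\log n)$. ∎

In terms of the original metric, the cost in part 1 is $2^{(8+o(1))\sqrt{(\mathbb D_{\alpha^\diamond}/n)\log_2n}}$, and the polynomial regime is $\mathbb D_{\alpha^\diamond}=O(n\log n)$.

## 5 Conclusions

The complexity metric of [1] controls randomly initialized gradient descent well beyond the range in which it excludes spurious local minima. It bounds the total depth of the peaks of a Perron vector, and this bound determines the worst-case trade-off between the initialization scale and the number of restarts.

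The polynomial factors in our upper bounds are large, so the results do not prescribe practical parameters. The lower bounds concern iteration (1.2) with $\sigma\le n^{-1/2}$ and $\eta\le1/3$. We have not proved a matching lower bound for $K$ between $n^{1/19}$ and $n^{19}$.

## Appendix A Proofs in Section 3.1

### A.1 Proof of Lemma 3.1

*Part 1.* Suppose that $\mathbb G$ is disconnected or bipartite. Then there is a partition with $X=[n]\setminus\mathcal H$ whose value of type (I) or (II) involves no strong edge. If a non-heavy node $i$ has no strong edge to $\mathcal H$, the same is true of the type (I) partition with $S=\mathcal H$ and $T=\{i\}$. In each case, the value is at most $n\theta+n^3\theta^3<1/K$, which contradicts Lemma 2.1. Heavy nodes have neighbors in $\mathbb G$ because $\mathbb G$ is connected and not bipartite. Finally, $\lambda\ge\max_{i,j}A_{ij}\ge\theta^5$.

*Part 2.* Denote the sum by $q^2$, with $q\ge0$. Every edge of $\mathbb G$ satisfies $|v_i/z_i+v_j/z_j|\le\theta^{-7/2}q$. The bipartite double cover of $\mathbb G$ is connected, so every heavy node $j$ lies on an odd closed walk of length less than $2n$. The alternating sum along this walk gives $|v_j/z_j|\le n\theta^{-7/2}q$. For any $i\in[n]$, a strong edge to a heavy node $j$ then gives
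$$|v_i|\le\theta^{-5/2}q+z_i|v_j/z_j|\le\theta^{-9/2}q.$$
Squaring and summing over $i$ proves the claim.

*Part 3.* We may assume that $\|f\|_\infty=f_i=1$. Since $0\preceq\lambda I-A\preceq2I$, we have $\|\lambda f-Af\|\le\sqrt{2\mathcal E(f)}\le\theta^{10}\le\theta^5\lambda$. Hence, $z_i\ge(Af)_i\ge\lambda/2$. If $j$ is a heavy node joined to $i$ by a strong edge, then
$$\lambda f_j\ge A_{ji}-\theta^5\lambda\ge(\theta^4/2-\theta^5)\lambda\ge\theta^5\lambda.$$

*Part 4.* By part 3, some heavy node has $\phi_i\ge\theta^5n^{-1/2}\ge\theta^6$. Since $\phi_j\ge A_{jl}\phi_l$ for all $j,l$, connectivity gives $\phi_j\ge\theta^{5n+1}\ge e^{-Q^2}$ on $\mathcal H$. The statement about the support follows from $\lambda\phi_i=z_i(CZ\phi)_i$ and part 1. ∎

### A.2 Proof of Lemma 3.3

Let $L:=\lceil Q^{8r+22}/\eta\rceil$ and $\tau:=Q^6L$.

**Step I.** We first show that the sign at a peak rarely changes during $[\tau,\tau+L]$. Fix $i\in\mathcal P_r$ and let $\ell(t):=\log(P^t)_{ii}$. By the spectral decomposition of $P$, the sequence $\ell$ is convex and non-increasing, with $0\ge\ell(t)\ge\log\phi_i^2\ge-2Q^2$.

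Let $e_i$ be the $i$-th standard basis vector, and let $\gamma_t$ be the angle between $P^te_i$ and $P^{t+1}e_i$. Then
$$\gamma_t^2\le-2\log\cos\gamma_t=\ell(2t)-2\ell(2t+1)+\ell(2t+2).$$
By convexity,
$$\sum_{t\ge\tau}\gamma_t^2\le\ell(2\tau)-\ell(2\tau+1)\le Q^2/\tau.$$
The Cauchy–Schwarz inequality gives $\sum_{t=\tau}^{\tau+L-1}\gamma_t\le\theta^2$. The Gaussian variables $w_i^t$ and $w_i^{t+1}$ have opposite signs with probability $\gamma_t/\pi$. Hence, the event
$$E_i:=\{w_i^t\ge0\text{ for all }\tau\le t\le\tau+L\}$$
has probability at least $(1-\theta^2)/2$.

Harris's inequality [20] states that increasing events in independent random variables are non-negatively correlated. Each $E_i$ is increasing in $\xi$, since $P$ has non-negative entries. Therefore, $E:=\bigcap_{i\in\mathcal P_r}E_i$ has probability at least $2^{-m_r}(1-n\theta^2)$. Its reflection $-E$ has the same probability and meets $E$ in a null set.

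We discard the events $\|\xi\|>Q$ and $|\phi^T\xi|<e^{-2n}$. Each has probability at most $e^{-2n}$, where for the first we use
$$\mathbb P(\|\xi\|>y)\le2^{n/2}e^{-y^2/4}.\tag{A.1}$$
Since $m_r\le n$, the remaining part of $E\cup(-E)$ has probability at least
$$2^{1-m_r}(1-n\theta^2-e^{-n})\ge(1-1/n)2^{1-m_r}.$$
By symmetry, we may assume below that $E$ occurs.

**Step II.** Next, we bound the negative part $f^t:=\max\{-w^t,0\}$. We have $f^{t+1}\le Pf^t$ and $P^2\preceq P$, so
$$\|f^{t+1}\|^2\le\|f^t\|^2-\tfrac\eta2\,\mathcal E(f^t).$$
For $\tau\le t\le\tau+L$, the vector $f^t$ vanishes on $\mathcal P_r$, and (3.2) applies. It follows that
$$\|f^t\|\le Qe^{-Q^4/4}\le e^{-Q^3},\qquad\forall t\ge\tau+L.\tag{A.2}$$

**Step III.** Finally, we show that the positive part spreads to all heavy nodes. Fix $t\ge\tau+L$. By (A.2), $\phi^T\xi=\phi^Tw^t\ge-e^{-Q^3}$, and therefore $\phi^Tw^t\ge e^{-2n}$. Since $\phi\le z/\lambda\le Q^5z$, some node $i$ has $z_iw_i^t\ge\theta^6e^{-2n}$.

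Let $J:=\lceil n/\eta\rceil$ and $j\in\mathcal H$. By Lemma 3.1(1), there is a walk along strong edges from $i$ to $j$, of some length $d\in[n]$, whose nodes after the first are heavy. Since $\binom Jd\eta^d\ge(J\eta/d)^d\ge1$, we obtain
$$(P^J)_{ji}\ge e^{-\eta J}\binom Jd\eta^d(A^d)_{ji}\ge e^{-n-1}\theta^{5n}z_i.$$
Thus, $w_j^{t+J}\ge e^{-3n-1}\theta^{5n+6}-e^{-Q^3}$. Every node $l$ has a strong edge to $\mathcal H$, so (A.2) and $n\le Q/16$ give
$$(CZw^{t+J})_l\ge e^{-3n-1}\theta^{5n+10}-2e^{-Q^3}\ge e^{-Q^2}.$$
The lemma follows because $\tau+L+J\le t_0$. ∎

### A.3 Proof of Lemma 3.4

We first study the trajectory $\bar u^t$ that starts at $z\circ x$. It has the form $\bar u^t=z\circ x^t$, where
$$x_i^{t+1}=x_i^t\Big(1-\eta\sum_jW_{ij}(x_j^t)^2\Big)+\eta\sum_jW_{ij}x_j^t,\qquad W_{ij}:=C_{ij}z_j^2.\tag{A.3}$$
By Lemma 3.1(1), every row sum of $W$ lies in $[\theta^5,1]$. Let $b:=Q^6$.

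**Step I.** We show that $x^t$ enters the box $[1/b,b]^n$ and stays there. Suppose that $0<x^t\le Q^5$. Then $x^{t+1}>0$. Using $p(1-p)\le1/4$ with $p=x_i^tx_j^t$, we have
$$(x_i^{t+1})^2\le(x_i^t)^2+\eta/2+\eta^2Q^{30}\le(x_i^t)^2+\eta.$$
By induction, $0<x^t\le Q^5$ whenever $\eta t\le9Q^8$. In this period, if $0<\rho\le\min\{1/b,\min_jx_j^t\}$, then
$$x_i^{t+1}\ge\rho+\eta\sum_jW_{ij}x_j^t(1-\rho x_j^t)\ge\rho(1+\eta\theta^5/2).$$
Hence, $\min_ix_i^t\ge\min\{1/b,\exp(-2Q^3+\eta t\theta^5/4)\}$, and $x^t$ lies in the box at the first time with $\eta t\ge8Q^8$.

If $x^t$ lies in the box, the factor in parentheses in (A.3) is non-negative, so
$$\frac1b+\eta\sum_jW_{ij}x_j^t\Big(1-\frac{x_j^t}b\Big)\le x_i^{t+1}\le b+\eta\sum_jW_{ij}x_j^t(1-bx_j^t).$$
The first sum is non-negative and the second is non-positive. The box is therefore invariant.

**Step II.** We prove linear convergence in the box. For $x$ in the box, write $u=z\circ x$, $y_i=\log x_i$ and $p_{ij}=x_ix_j$. Lemma 3.1(2), applied to $z\circ y$, and the bound $|\log p_{ij}|\le b^2|p_{ij}-1|$ give $\|z\circ y\|\le Q^5b^2\sqrt{g(u)}$. Hence,
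$$\max\{\|u-z\|,\|u\circ y\|\}\le Q^{23}\sqrt{g(u)}.$$
Since $(p-1)p\log p\ge\min\{1,p\}(p-1)^2$ for $p>0$, we also have
$$\langle\nabla g(u),u\circ y\rangle=2\sum_{i,j}C_{ij}z_i^2z_j^2(p_{ij}-1)p_{ij}\log p_{ij}\ge2b^{-2}g(u).$$
Thus, $\|\nabla g(u)\|^2\ge4Q^{-70}g(u)$.

On the cube $\|u\|_\infty\le2b$, the matrix
$$\tfrac14\nabla^2g(u)=\operatorname{diag}V(u)+2\operatorname{diag}(u)\,C\operatorname{diag}(u)-A\tag{A.4}$$
has norm at most $12b^2+1\le Q^{13}$. Each step in the box therefore satisfies
$$g(\bar u^{t+1})\le g(\bar u^t)-\tfrac\eta8\|\nabla g(\bar u^t)\|^2\le(1-\eta Q^{-70}/2)\,g(\bar u^t).$$
As $g\le b^4$ in the box, at time $t_2:=\lceil Q^{73}/\eta\rceil$ we have $\|\bar u^{t_2}-z\|\le Q^{35}e^{-Q^3/5}\le\theta^{12}/2$.

**Step III.** We return to the perturbed trajectory. The gradient step is $(1+\eta Q^{13})$-Lipschitz on the cube. By induction, for $t\le t_2$, the point $u^t$ remains in the cube and
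$$\|u^t-\bar u^t\|\le\exp(2Q^{86})\|\Delta\|\le\theta^{12}/2.$$
Thus, $u^{t_2}$ lies in the ball $\|u-z\|\le\theta^{12}$.

By Lemma 3.1(2), the matrix (A.4) is at least $(\theta^{10}/2)I$ at $z$. It differs from its value at $z$ by at most $9\theta^{12}$ in the ball, so its eigenvalues there lie in $[\theta^{11},Q^{13}]$. Every subsequent step contracts the distance to $z$ by the factor $1-\eta\theta^{11}$. ∎

## Appendix B Proof of Theorem 3.2

Let $N:=nK$, so that $B=nN^3/(32k^7)$. The hypotheses imply that $K\ge k\ge5$ and $m_1\le k/2$. We repeatedly use inequalities $ck^j\le N^\gamma$ with absolute constants satisfying $j/20<\gamma$. They hold when $n_0$ is large enough.

### B.1 Construction of the instance

Take a rooted tree with $m_1$ leaves at height $0$, with $m_r$ vertices at height $r$ for $r\in[R]$, and with its root at height $R+1$. Edges join consecutive heights, and every vertex of positive height has a child. Such a tree exists because $m_r$ is non-increasing, and it has at most $k$ vertices.

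Partition $[n]$ into blocks indexed by these vertices, and let $d_a$ be the size of block $a$. Each leaf block is a single node, called a *well*. The other blocks, called *inner blocks*, have sizes $d_a\ge\lfloor n/k\rfloor\ge n/(2k)$.

Give each inner block mass $1/K$, spread uniformly, so its nodes have $z_i\le2k/N$. Divide the remaining mass equally among the wells. Each well receives a mass $z_0\ge1/k$. Define
$$C_{ij}:=\begin{cases}2/(Nd_a)&\text{if }i,j\text{ lie in the same inner block }a,\\1/(Nd_ad_b)&\text{if }i,j\text{ lie in adjacent blocks }a,b,\\c_a&\text{if }i=j\text{ is the well }a,\\0&\text{otherwise.}\end{cases}$$
The first two kinds of entries sum to at most $2/K+2k/N\le1/2$. Normalization therefore requires $\sum_ac_a=\omega$ for a prescribed $\omega\in[1/2,1]$.

Let $A_1$ be $A$ with the diagonal entries of the wells set to zero. It does not depend on the $c_a$. Its diagonal blocks have norm at most $8k^2/N^3$. The block between a well and its parent has norm at most $2k/N^2$. The block between two adjacent inner blocks has norm at most $8k^3/(nN^3)$. Summing over the edges of the tree gives
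$$\|A_1\|\le3k^2/N^2\le N^{-3/2}.$$
For a vertex $v$, let $A^v$ be the principal submatrix of $A$ on the blocks of the subtree rooted at $v$, and let $\lambda_v$ be its largest eigenvalue.

**Lemma B.1.** *The weights $c_a$ can be chosen so that $\sum_ac_a=\omega$, siblings have equal values of $\lambda_v$, $\lambda\ge k^{-3}$, and $\lambda_v\ge k^{-3}/2$ for all $v$. The resulting instance belongs to $\mathcal I(n,K)$.*

*Proof.* **Step I.** We prove the following claim by induction on the height $h$ of $v$. For $\mu\ge hN^{-3/2}$, the well weights below $v$ can be chosen as non-negative, continuous and strictly increasing functions of $\mu$, so that $\lambda_v=\mu$ and siblings below $v$ have equal eigenvalues.

For a leaf, take $c_a=\mu/z_0^2$. For an inner vertex, apply the claim to all its children with a common value $\mu'\ge(h-1)N^{-3/2}$. Since $A^v$ is irreducible, $\lambda_v$ is continuous and strictly increasing in $\mu'$. It also satisfies $\mu'\le\lambda_v\le\mu'+\|A_1\|$. Inverting this function proves the claim.

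Apply the claim to the root. All eigenvalues $\lambda_v$ then lie in $[\mu-kN^{-3/2},\mu]$. The sum of the well weights is at most $k^4N^{-3/2}<1/2$ when $\mu=kN^{-3/2}$, and it tends to infinity with $\mu$. Thus, it equals $\omega$ for some $\mu$. For this choice, $\lambda=\mu\ge z_0^2\omega/m_1\ge k^{-3}$, and hence $\lambda_v\ge k^{-3}/2$. In particular, $c_a\ge k^{-3}/2$.

**Step II.** We bound the metric by Lemma 2.1. In a partition of type (II), any one well contributes either $z_0\ge1/K$ or $nc_a/2\ge1/K$.

For a partition of type (I), let $p_a,q_a,x_a$ be the fractions of block $a$ in $S,T,X$, respectively. Then $K$ times its value is at least
$$\sum_ax_a+\sum_{a\text{ inner}}2d_ap_aq_a+\sum_{(a,b)\text{ adjacent}}p_aq_b,$$
where the last sum is over ordered pairs. We show that this is at least $1$.

- If a block meets neither $S$ nor $T$, then $x_a=1$.
- If a block meets both, then it is inner and $x_a+2d_ap_aq_a\ge x_a+p_a+q_a=1$.
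- Otherwise, there are adjacent blocks with $p_a=1-x_a$ and $q_b=1-x_b$, and $x_a+x_b+p_aq_b\ge1$. ∎

### B.2 Slow directions

Let $\psi^v\ge0$ be a unit top eigenvector of $A^v$, extended by zero to $[n]$.

**Lemma B.2.** *If $v$ has height $r\in[R]$, then $\mathcal E(\psi^v)\le4B^{-2r}/N^2$, and the restriction of $\psi^v$ to the inner blocks has norm at most $1/N$.*

*Proof.* For any vertex $v$, let $\nu_h$ be the norm of $\psi^v$ on the blocks of height at least $h$. Restricting the eigenvalue equation to these blocks gives $\lambda_v\nu_1\le N^{-3/2}$ and
$$\lambda_v\nu_h\le N^{-3/2}\nu_h+\frac{8k^4}{nN^3}\,\nu_{h-1},\qquad\forall h\ge2.$$
Since $\lambda_v-N^{-3/2}\ge k^{-3}/4$, we obtain $\nu_h\le B^{1-h}/N$ for all $h\ge1$.

Now let $v$ have height $h\ge1$, and let $v'$ be a child of $v$. Write $\psi^v=\psi'+\psi''$, where $\psi''$ is the restriction to block $v$. All children of $v$ have the same eigenvalue, and $(\lambda_vI-A^v)\psi^v=0$. Hence,
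$$(\lambda_v-\lambda_{v'})(1-\nu_h^2)\le\psi'^T(\lambda_vI-A^v)\psi'=\psi''^T(\lambda_vI-A^v)\psi''\le\nu_h^2.$$
Thus, $\lambda_v-\lambda_{v'}\le2B^{2-2h}/N^2$. For a vertex $v$ of height $r$, summing along its path to the root gives $\mathcal E(\psi^v)=\lambda-\lambda_v\le4B^{-2r}/N^2$. ∎

### B.3 Failure of gradient descent

Let $\rho:=N^{-3/2}$.

**Lemma B.3.** *For $\eta\le1/3$, the cube $[-1,1]^n$ is invariant under the gradient step. For every well $a$, so are its intersections with $\{u_a\ge\rho\}$ and with $\{u_a\le-\rho\}$.*

*Proof.* Let $u^+$ be the image of a point $u$ in the cube. In every row of $C$, the diagonal entry is the largest, so $\sum_jA_{ij}\le C_{ii}$. Therefore,
$$|u_i^+|\le|u_i|-\eta C_{ii}|u_i|^3+\eta C_{ii}\le1,$$
since $y\mapsto y-\eta C_{ii}y^3$ is non-decreasing on $[0,1]$.

The off-diagonal weights in the row of a well sum to $1/N$. Recall that $\lambda_a=c_az_0^2\ge k^{-3}/2$. For $u_a\ge0$, we have
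$$u_a^+\ge u_a\big[1+\eta(\lambda_a-1/N-c_au_a^2)\big]-2\eta k/N^2.$$
The right-hand side is non-decreasing in $u_a\in[0,1]$. At $u_a=\rho$, it is at least $\rho+\eta[\rho/(4k^3)-2k/N^2]\ge\rho$. The negative case is symmetric. ∎

*Proof of Theorem 3.2.* Fix $r$, $\eta$ and $\sigma$ as in the statement. Let $G$ be the event that $\|\xi\|\le\sqrt N$ and $\|\xi\|_\infty\le\sqrt n$. By (A.1), $N\ge5n$ and the Gaussian tail bound, $G$ fails with probability at most $3ne^{-n/2}$. On $G$, all iterates lie in the cube of Lemma B.3.

The $m_r$ vectors $\psi^v$ with $v$ at height $r$ have disjoint supports. Hence, the variables $\zeta_v:=\langle\psi^v,\xi\rangle$ are independent standard Gaussians.

Let $t_1$ be the first time with $s_{t_1}\ge1/N$. On $G$, we have
$$\|u^{t_1}\|\le s_{t_1}\sqrt N,\qquad\|u^{t_1}/s_{t_1}-w^{t_1}\|\le4k^3N^{-1/2}.$$
This is immediate if $t_1=0$. Otherwise, it follows from $s_{t_1}\le2/N$ and Lemma 2.2.

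By (2.2), $\eta t_1\le3k^3B^{2r}$. Since $(I-P^t)^2\preceq t(I-P)$, Lemma B.2 gives
$$\|P^{t_1}\psi^v-\psi^v\|^2\le\eta t_1\,\mathcal E(\psi^v)\le12k^3/N^2.$$
Combining these estimates, and removing the inner coordinates by Lemma B.2, we obtain on $G$ that
$$\Big|\frac1{s_{t_1}}\sum_{a\text{ a well}}\psi_a^vu_a^{t_1}-\zeta_v\Big|\le9k^3N^{-1/2}\le N^{-1/3}.$$

If $\zeta_v\ge2N^{-1/3}$ for some $v$, then some well has $u_a^{t_1}\ge N^{-4/3}/k\ge\rho$. Similarly, if $\zeta_{v'}\le-2N^{-1/3}$ for some $v'$, then some well has $u_b^{t_1}\le-\rho$. When both occur, Lemma B.3 keeps these two wells at opposite signs forever. All iterates from time $t_1$ on are then at distance at least $z_0\ge1/n$ from $\pm z$. The earlier iterates have norm at most $N^{-1/2}\le z_0/4$, so they do not succeed either.

It follows that the success probability is at most
$$2\big(\tfrac12+N^{-1/3}\big)^{m_r}+3ne^{-n/2}.$$
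Since $2m_r\le\min\{N^{1/20},n\}$, this is at most $(1+n^{-1/4})2^{1-m_r}$ for $n\ge n_0$. ∎
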